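# A Superlinearly Convergent Proximal Quasi-Newton Method with Compressed Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ManPQN method of Wang and Yang replaces the Hessian, an operator on $n\times r$ matrices, by multiplication with one $n\times n$ matrix followed by a projection. We ask whether such a compressed metric can be updated from gradient differences so as to give superlinear convergence. Sparse matrices and Kronecker sums are also compressed metrics, and we give one closed-form, positive definite update for all of them. For strongly convex composite problems whose Hessians have the chosen form, the resulting method converges globally and superlinearly without safeguards. Its explicit rate depends on the order of the stored matrix instead of the number of variables, and only logarithmically on the initial error in that matrix. For Kronecker sums it can need $O(n\log n)$ iterations where dense BFGS needs $\Omega(n^2)$. A version over the Stiefel manifold converges globally, and Q-superlinearly at structured nondegenerate solutions.

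## 1 Introduction

This paper concerns quasi-Newton methods for the composite problem
$$\min_{x\in\mathcal M}\ F(x):=f(x)+h(x),\tag{1.1}$$
with $f$ smooth and $h$ convex. The set $\mathcal M$ is either a Euclidean space or the Stiefel manifold ${\rm St}(n,r)=\{X\in\mathbb R^{n\times r}:X^TX=I\}$.

Over ${\rm St}(n,r)$, the ManPG method [5] takes proximal gradient steps in the tangent space. Wang and Yang [28] add a variable metric to it. A full quasi-Newton operator would have of order $n^2r^2$ entries, so their method, ManPQN, keeps one $n\times n$ matrix $B$ and uses the operator
$$V\mapsto{\rm Proj}_{{\rm T}_X\mathcal M}\big(({\rm diag}\,B)V\big).\tag{1.2}$$
The matrix is built from steps $S$ and differences $Y$ of projected gradients by a damped, limited-memory form of
$$B_+=B-\frac{BSS^TB}{{\rm tr}(S^TBS)}+\frac{YY^T}{{\rm tr}(S^TY)}.\tag{1.3}$$
They prove global convergence and a local linear rate. Their analysis uses only spectral bounds on (1.2), so it does not say whether $B$ learns any curvature.

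We call a left multiplication followed by a projection a *compressed metric*, and ask the following question.

*If the Hessian is itself a compressed metric, can the small matrix be updated from projected gradient differences so that the method converges superlinearly?*

The difficulty is that, for the unknown matrix $A$, one observes ${\rm Proj}(AS)$ and not $AS$. By changing the subspace one obtains Kronecker sums and all chordal sparsity patterns, so the question contains the problem of sparse quasi-Newton updating.

That problem has a long history. Toint [27] proved global and superlinear convergence of a sparse least-change update inside a trust region; his matrices may be indefinite. Sparsity, positive definiteness and the secant equation can conflict [25], and Fletcher's positive definite update [9] solves a nonlinear subproblem at every step. Partitioned BFGS converges globally [11], but it needs the gradient of each summand of $f$, which amounts to observing $AS$. Finite differences [20] spend extra gradients on chosen directions.

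The closest work is Yamashita's matrix completion update [29], which keeps positive definiteness and gives up the secant equation. It is locally superlinearly convergent [7, 29]. The only global theorem for it that we know is for two variables [6]. Other recent updates also relax the secant equation [2, 17].

Explicit rates are known for dense BFGS. With $N$ variables and condition number $\kappa$, Rodomanov and Nesterov [22] proved a local bound of the form $(CN\log\kappa/k)^k$ on the objective gap. Global bounds appear in [15, 21]. The method of Jiang and Mokhtari [14] preserves sparsity and has a global superlinear rate. It uses known spectral bounds, and its estimate has the form $(CN\kappa^2/k)^{k/2}$. On manifolds, superlinear rates have been obtained with full operators [13] or with second derivatives [4, 24].

We answer the question affirmatively, using the update (3.2) of an $m\times m$ matrix. Our contributions are as follows.

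1. In a Euclidean space, suppose $f$ is strongly convex and its Hessians are continuous and have the chosen form. Then the method converges R-superlinearly from every point and every positive definite initial matrix (Theorem 4.1). It uses one gradient per iteration and no damping, restart or spectral bound. To our knowledge, this is the first such theorem, in arbitrary dimension, for a sparse positive definite update that sees only the total gradient.
2. With Lipschitz Hessians the convergence is Q-superlinear, and the relative gap is at most $(CK/k)^k$ (Theorem 4.2). For quadratic $f$, or near the solution, $K$ is $m$ times a logarithm. Banded quadratics thus get the bound of [22] with linear memory, and with $\log\kappa$ in place of the $\kappa^2$ of [14].
3. Over ${\rm St}(n,r)$, a version safeguarded by ManPG converges globally. It is Q-superlinear when the multiplier is unique and the Hessian of the Lagrangian has the chosen form at the solution (Theorem 4.3). It needs no vector transport.
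4. On some Kronecker sums the method needs $O(n\log n)$ iterations, while dense BFGS, L-BFGS and conjugate gradients need $\Omega(n^2)$ (Theorem 5.1).

Several ingredients have precedents. Our potential is a homogenized form of the Byrd–Nocedal function [3], related to the measure of Dennis and Wolkowicz [8] and to Karmarkar's potential [16]. Scalar factors in quasi-Newton updates go back to [19]. Measuring progress in the changing metric is an idea from [22]. For uncompressed diagonal metrics, our update is a rescaling of one in [10].

Section 2 introduces compressed metrics and the potential. Section 3 presents the method, and Section 4 analyzes it. Section 5 compares it with dense BFGS, and Section 6 lists open questions.

## 2 Notations and Preliminaries

Let $\mathbb E$ be a Euclidean space. We write $\mathbb S^m$ and $\mathbb S^m_{++}$ for the symmetric and the positive definite $m\times m$ matrices. Matrices carry the Frobenius inner product, and $\|v\|_{\mathcal B}^2=\langle v,\mathcal Bv\rangle$.

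**Definition 2.1** (Compressed metric). Let $W:\mathbb E\to\mathbb R^{m\times q}$ be linear and injective. For $B\in\mathbb S^m$, define the self-adjoint operator $\Phi(B)$ on $\mathbb E$ by
$$\langle v,\Phi(B)v'\rangle={\rm tr}\big((Wv)^TB\,(Wv')\big).$$
The elements of $\mathcal K=\Phi(\mathbb S^m_{++})$ are called compressed metrics of order $m$.

The map $\Phi$ preserves the semidefinite order, and the elements of $\mathcal K$ are positive definite. In the first three examples below, $\mathbb E$ is a subspace of $\mathbb R^{n\times r}$.

- **(a)** If $WV=V$, then $\Phi(B)V={\rm Proj}_{\mathbb E}(BV)$ and $m=n$.
- **(b)** If $WV$ is block diagonal with the rows of $V$ as blocks, then $\Phi(B)$ is the operator (1.2) and $m=n$.
- **(c)** If $WV$ has the two diagonal blocks $V$ and $V^T$, we get the Kronecker sums $V\mapsto{\rm Proj}_{\mathbb E}(B_1V+VB_2)$, and $m=n+r$.
- **(d)** Let $\mathbb E=\mathbb R^N$, and let $C_1,\dots,C_p$ be the maximal cliques of a graph on $\{1,\dots,N\}$. If $Wv$ has the column vectors $v_{C_i}$ as diagonal blocks, then $\Phi(B)$ has the sparsity pattern of the graph, and $m=\sum_i|C_i|$.

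**Proposition 2.1** ([1]). *If the graph is chordal, every positive semidefinite matrix with its sparsity pattern is a sum of positive semidefinite matrices supported on the sets $C_i\times C_i$.*

Apply this after subtracting a small multiple of $\Phi(I)$. It follows that, for a chordal graph, $\mathcal K$ consists of *all* positive definite matrices with the given pattern.

**Lemma 2.1.** *There is a smooth map $\sigma:\mathcal K\to\mathbb S^m_{++}$ with $\Phi\circ\sigma={\rm id}$.*

*Proof.* The set $\mathcal K$ is open in the range of $\Phi$. Near $\Phi(A)$, the matrix $A+\Phi^\dagger(\mathcal H-\Phi(A))$ is a positive definite preimage of $\mathcal H$, where $\Phi^\dagger$ is the pseudoinverse. Positive definite preimages form a convex set, so a smooth partition of unity glues these local maps together. ∎

For $A,A'\in\mathbb S^m_{++}$, the Thompson distance ${\rm dist}(A,A')$ is the least $\epsilon$ with $e^{-\epsilon}A\preceq A'\preceq e^\epsilon A$. For $A,H\in\mathbb S^m_{++}$, our potential is
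$$\Psi(A,H)=(m+2)\log\frac{{\rm tr}(AH)+2}{m+2}-\log\det(AH).$$

**Lemma 2.2.** *We have $\Psi\ge0$, $\Psi(H^{-1},H)=0$, and*
$${\rm dist}(A,H^{-1})\le\Psi(A,H)+\log4,\tag{2.1}$$
$$\Psi(A',H)\le\Psi(A,H)+2(m+1)\,{\rm dist}(A,A').\tag{2.2}$$

*Proof.* Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $AH$, and consider the $m+2$ numbers $\lambda_1,\dots,\lambda_m,1,1$. Then $e^\Psi$ is the $(m+2)$-th power of their mean divided by their product.

Replace $\lambda_i$ and one of the ones by two copies of $(1+\lambda_i)/2$. The mean does not change, so the AM–GM inequality gives
$$e^\Psi\ge\frac{(1+\lambda_i)^2}{4\lambda_i}\ge\max\Big\{1,\frac{\lambda_i}4,\frac1{4\lambda_i}\Big\}.$$
This proves $\Psi\ge0$ and (2.1). If ${\rm dist}(A,A')=\epsilon$, the two terms of $\Psi$ increase by at most $(m+2)\epsilon$ and $m\epsilon$, which is (2.2). ∎

The Byrd–Nocedal function has no bound like (2.2) that is uniform in $H$. This bound will let us follow a moving Hessian without any prior control of the metric.

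## 3 Compressed Quasi-Newton Method

### 3.1 The Update of ManPQN

Three calculations on a fixed subspace $\mathbb E$ show why the formulas of [28, §3.2] do not answer our question. They do not affect the convergence theorems there, which take spectral bounds as a hypothesis.

First, let the Hessian be $\Phi(A)$ as in (a), and let $B=A$. Then $Y={\rm Proj}_{\mathbb E}(AS)$, and (1.3) gives
$${\rm tr}\,B_+={\rm tr}\,A-\|AS-Y\|^2/\langle S,Y\rangle.$$
So the exact matrix is lost unless $AS\in\mathbb E$.

Second, the product formula $(I-\rho SY^T)H(I-\rho YS^T)+\rho SS^T$, with $\rho=1/\langle S,Y\rangle$, is not the inverse of (1.3) when $r>1$. For $B=H=I$, $Y=S$ and $\|S\|=1$, it gives $I-SS^T+(SS^T)^2$, whereas $B_+=I$.

Third, taking the diagonal after the update can stop the learning. Let $r=1$ and $n\ge2$. Let $\mathbb E$ be spanned by the all-ones vector, and take $f=\frac14\|x\|^2$, $h=0$ and the initial matrix $I$. For every memory size, all updated matrices have diagonal $(1-\frac1{2n})I$. Unit steps then converge linearly with the exact ratio $(n-1)/(2n-1)$.

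### 3.2 The Compressed BFGS Update

Let $H\in\mathbb S^m_{++}$ and $\mathcal B=\Phi(H^{-1})$. Given $s,y\in\mathbb E$ with $\langle s,y\rangle>0$, put
$$z=\mathcal B^{-1}y,\quad S=Ws,\quad Z=Wz,\quad t=\frac{\langle s,y\rangle}{\langle s,\mathcal Bs\rangle},\quad u=\frac{\langle y,z\rangle}{\langle s,y\rangle}.\tag{3.1}$$
The update is
$$H_+=\frac2{1+u}\,(H+\Gamma),\qquad\Gamma=\frac{(1+u)SS^T-SZ^T-ZS^T}{\langle s,y\rangle}.\tag{3.2}$$

If $W$ is the identity on $\mathbb R^N$, then $H+\Gamma$ is the usual inverse BFGS update. In examples (b)–(d), a block diagonal $H$ stays block diagonal. The update is unchanged when $s$ and $y$ are multiplied by the same positive number. It need not satisfy the secant equation.

We measure the error of $\mathcal B$ on the pair by
$$\theta^2=\frac{\|y-\mathcal Bs\|_{\mathcal B^{-1}}^2}{\|s\|_{\mathcal B}^2}=1-2t+tu,\qquad D=\log\frac{(1+u)^2}{4t}.$$

**Lemma 3.1.** *We have $e^D\ge(1+t)^2/(4t)\ge1$, and*
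$$t\le4e^D,\qquad\max\{1,2/t\}\le8e^D,\qquad\max\{1,2/t\}\,\theta^2\le16De^{2D}.\tag{3.3}$$

*Proof.* The Cauchy–Schwarz inequality gives $v:=u-t\ge0$. This proves the first claim and the first two bounds in (3.3). Moreover,
$$4t(e^D-1)=(1-t)^2+2v(1+t)+v^2\ge(1-t)^2+tv=\theta^2.$$
Hence $\max\{1,2/t\}\theta^2\le4\max\{t,2\}(e^D-1)\le16e^D\cdot De^D$. ∎

The determinant identity of BFGS survives compression as an inequality.

**Lemma 3.2.** *We have $0\prec H_+\preceq(2/t)H$ and $\det(H+\Gamma)\ge t^{-1}\det H$.*

*Proof.* Scale the pair so that $\|s\|_{\mathcal B}=1$. The matrices $\hat S=H^{-1/2}S$ and $\hat Z=H^{-1/2}Z$ satisfy
$$\|\hat S\|=1,\qquad\langle\hat S,\hat Z\rangle=t,\qquad\|\hat Z\|^2=tu.$$
Thus $\hat Z=t\hat S+\nu E$, where $\nu^2=tu-t^2$ and $E$ has unit norm and is orthogonal to $\hat S$. If $\nu=0$, the terms containing $E$ are absent. Then
$$H^{-1/2}\Gamma H^{-1/2}=\Big(\frac{1+u}t-2\Big)\hat S\hat S^T-\frac\nu t\big(\hat SE^T+E\hat S^T\big).$$

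Let $T$ be the $2\times2$ matrix of coefficients in this expression, so that
$$I+T=\begin{pmatrix}(1+u)/t-1&-\nu/t\\-\nu/t&1\end{pmatrix}.$$
This matrix has determinant $1/t$, trace $(1+u)/t$ and a diagonal entry equal to $1$. Its eigenvalues can therefore be written as $1+a\ge1\ge1-b>0$, with
$$(1+a)(1-b)=1/t,\qquad1+a\le(1+u)/t.$$

Diagonalizing $T$ by an orthogonal change of the pair $(\hat S,E)$ gives
$$H^{-1/2}\Gamma H^{-1/2}=P-Q,\qquad P,Q\succeq0,\quad{\rm tr}\,P=a,\quad{\rm tr}\,Q=b.$$
Hence $(1-b)I\preceq I+P-Q\preceq(1+a)I$, which proves the first claim.

For the second claim, note that $\det(I-Q)\ge1-b$, and that $\det(I+P')\ge1+{\rm tr}\,P'$ for every $P'\succeq0$. Take $P'=(I-Q)^{-1/2}P(I-Q)^{-1/2}$, whose trace is at least $a$. Then
$$\det(I+P-Q)=\det(I-Q)\det(I+P')\ge(1-b)(1+a)=1/t.\qquad∎$$

The next lemma is the main estimate, and it explains the factor $2/(1+u)$.

**Lemma 3.3.** *Let $A\in\mathbb S^m_{++}$ and $\mathcal A=\Phi(A)$. Suppose $s\ne0$ and $\|y-\mathcal As\|_{\mathcal A^{-1}}\le\eta\|s\|_{\mathcal A}$ with $0\le\eta\le\frac12$. Then $\langle s,y\rangle>0$ and*
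$$\Psi(A,H_+)\le\Psi(A,H)-D+15(m+2)\eta.$$

*Proof.* Scale the pair so that $\|s\|_{\mathcal A}=1$. Then $\langle s,y\rangle\ge\frac12$ and $\|y\|_{\mathcal A^{-1}}\le\frac32$.

Put $\tau={\rm tr}(AH)$. From $A\preceq\tau H^{-1}$ we get $\mathcal A\preceq\tau\mathcal B$. Hence $\|z\|_{\mathcal A}\le\frac32\tau$ and $u\le\frac92\tau$. By Definition 2.1,
$${\rm tr}(A\Gamma)=\frac{\langle(1+u)s-2z,\mathcal As\rangle}{\langle s,y\rangle}=1-u+\frac{\langle(1+u)s-2z,\mathcal As-y\rangle}{\langle s,y\rangle}\le1-u+\eta(2+15\tau).$$
Let $\gamma=2/(1+u)$, so that $2=\gamma(1+u)$. Then
$${\rm tr}(AH_+)+2=\gamma\big(\tau+{\rm tr}(A\Gamma)+1+u\big)\le\gamma(\tau+2)(1+15\eta).$$
Lemma 3.2 gives $\det H_+\ge\gamma^mt^{-1}\det H$. Therefore
$$\Psi(A,H_+)-\Psi(A,H)\le\log(\gamma^2t)+15(m+2)\eta,$$
and $\log(\gamma^2t)=-D$. ∎

### 3.3 The Algorithm

Let $\mathcal M=\mathbb E$. For $x\in{\rm dom}\,h$ and $\mathcal B\succ0$, define the model decrease
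$$\delta(x,\mathcal B)=-\min_d\Big\{\langle\nabla f(x),d\rangle+\tfrac12\|d\|_{\mathcal B}^2+h(x+d)-h(x)\Big\}.\tag{3.4}$$

**Algorithm 1.** Choose $x_0\in{\rm dom}\,h$ and $H_0\in\mathbb S^m_{++}$. For $k=0,1,\dots$:

1. Set $\mathcal B_k=\Phi(H_k^{-1})$, and let $d_k$ solve (3.4) at $(x_k,\mathcal B_k)$. Stop if $d_k=0$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(x_k+\alpha d_k)-f(x_k)-\alpha\langle\nabla f(x_k),d_k\rangle\le\tfrac34\alpha\|d_k\|_{\mathcal B_k}^2.\tag{3.5}$$
3. Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$.
4. Compute $H_{k+1}$ from $(H_k,s_k,y_k)$ by (3.2).

Line searches of the form (3.5) are studied in [23]. For $h=0$, (3.5) is the Armijo rule with constant $\frac14$.

## 4 Convergence Analysis

An algorithm that stops has found a stationary point, so we consider infinite runs. The quantities of Section 3.2 at iteration $k$ are denoted by $t_k,\theta_k,D_k$.

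### 4.1 Global Convergence

**Assumption 4.1.** The function $h$ is proper, closed and convex. The function $f$ is $C^2$ and $\mu$-strongly convex on $\mathbb E$, and $\nabla^2f(x)\in\mathcal K$ for every $x$.

Under this assumption the line search terminates and $\langle s_k,y_k\rangle>0$. Fix a continuous map $A:\mathbb E\to\mathbb S^m_{++}$ with $\nabla^2f(x)=\Phi(A(x))$. It exists by Lemma 2.1 and is used only in the analysis.

Let $x^*$ be the minimizer of $F$, and put
$$\Delta_k=F(x_k)-F(x^*),\qquad R=\sqrt{2\Delta_0/\mu},\qquad\Psi_k=\Psi(A(x_k),H_k).$$
Let $\mathcal U$ be the closed ball of radius $3R$ about $x^*$. Define
$$\omega(\rho)=\max\{{\rm dist}(A(x),A(x')):x,x'\in\mathcal U,\ \|x-x'\|\le\rho\},$$
and set
$$\omega_*=\omega(6R),\qquad\epsilon_k=\omega(2\|s_k\|),\qquad\xi_k=D_k+\epsilon_k,\qquad\Xi_k=\Psi_0+(4m+5)\sum_{j<k}\epsilon_j.$$

**Lemma 4.1.** *Suppose Assumption 4.1 holds. Then*
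$$\mu\|s_k\|^2\le6(\Delta_k-\Delta_{k+1}),\tag{4.1}$$
$$\Psi_k+\sum_{j<k}\xi_j\le\Xi_k.\tag{4.2}$$
*If $\alpha_k<1$, then $\xi_k\ge\frac1{50}$ and $1/\alpha_k\le6e^{\xi_k}$.*

*Proof.* The optimality of $d_k$ gives
$$\langle\nabla f(x_k),d_k\rangle+h(x_k+d_k)-h(x_k)\le-\|d_k\|_{\mathcal B_k}^2.$$
Together with (3.5) and the convexity of $h$, this yields $\Delta_k-\Delta_{k+1}\ge\frac14\alpha_k\|d_k\|_{\mathcal B_k}^2$. The left side of (3.5) at $\alpha_k$ is at least $\frac\mu2\|s_k\|^2$, so (4.1) follows.

All iterates therefore lie within distance $R$ of $x^*$, and the segment $[x_k,x_k+2s_k]$ lies in $\mathcal U$. The matrix $\bar A=\int_0^1A(x_k+\rho s_k)\,d\rho$ satisfies $y_k=\Phi(\bar A)s_k$. It is within Thompson distance $\epsilon_k$ of $A(x)$ for every $x$ on this segment. Apply (2.2), then Lemma 3.3 with $\eta=0$, and then (2.2) again. We obtain
$$\Psi_{k+1}\le\Psi_k-D_k+4(m+1)\epsilon_k.$$
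Summation gives (4.2).

If $\alpha_k<1$, then $2\alpha_k$ violates (3.5). By Taylor's theorem,
$$2e^{\epsilon_k}\langle s_k,y_k\rangle>\tfrac32\alpha_k\|d_k\|_{\mathcal B_k}^2,\qquad\text{that is,}\qquad e^{\epsilon_k}t_k>\frac3{4\alpha_k}\ge\frac32.$$
With (3.3), this gives $1/\alpha_k\le6e^{\xi_k}$. If $\epsilon_k<\frac1{50}$, it also gives $t_k>\frac43$, and then $D_k\ge\log\frac{49}{48}>\frac1{50}$ by Lemma 3.1. ∎

Next we show that $\delta_k:=\delta(x_k,\mathcal B_k)$ contracts whenever $\xi_k$ is small, however ill-conditioned $\mathcal B_k$ may be.

**Lemma 4.2.** *Suppose Assumption 4.1 holds. Then $\delta_{k+1}\le400\,\xi_ke^{2\xi_k}\delta_k$.*

*Proof.* We first note that
$$\mathcal B\preceq c\mathcal B',\ c\ge1\quad\Longrightarrow\quad\delta(x,\mathcal B')\le c\,\delta(x,\mathcal B).\tag{4.3}$$
To see this, let $d'$ solve (3.4) for $\mathcal B'$, insert $d'/c$ into the problem for $\mathcal B$, and use the convexity of $h$.

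Now drop the index $k$ and write $x_+=x_{k+1}$. The vector $v=-\nabla f(x)-\mathcal Bd$ belongs to $\partial h(x+d)$. Hence the function
$$\ell(x')=h(x')-h(x+d)-\langle v,x'-x-d\rangle$$
is convex and nonnegative, and it vanishes at $x+d$. Direct substitution gives
$$\delta(x,\mathcal B)=\ell(x)+\tfrac12\|d\|_{\mathcal B}^2.$$

In (3.4) at $x_+$, bound $h$ from below by its linearization at $x+d$. Since $\nabla f(x_+)+v=y-\mathcal Bd$, we get
$$\delta(x_+,\mathcal B)\le\ell(x_+)+\tfrac12\|y-\mathcal Bd\|_{\mathcal B^{-1}}^2.$$
Here $\ell(x_+)\le(1-\alpha)\ell(x)$, and
$$y-\mathcal Bd=\alpha\,\frac{y-\mathcal Bs}\alpha+(1-\alpha)(-\mathcal Bd).$$
By convexity of the squared norm, $\delta(x_+,\mathcal B)\le(1-\alpha+\alpha\theta^2)\delta(x,\mathcal B)$.

Lemma 3.2 gives $\mathcal B_k\preceq(2/t)\mathcal B_{k+1}$. By (4.3) and (3.3),
$$\delta_{k+1}\le\max\{1,2/t\}(1-\alpha+\alpha\theta^2)\,\delta_k\le\big((1-\alpha)\,8e^D+\alpha\,16De^{2D}\big)\delta_k.$$
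If $\alpha=1$, the claim follows at once. Otherwise it follows because $8\le400\xi_k$ by Lemma 4.1. ∎

**Theorem 4.1.** *Suppose Assumption 4.1 holds. For every $x_0\in{\rm dom}\,h$, every $H_0\succ0$ and every $k\ge1$,*
$$\Delta_k\le16\,e^{2\omega_*+3\Xi_k}\Big(\frac{400\,\Xi_k}k\Big)^k\Delta_0.\tag{4.4}$$
*Moreover, $\Xi_k=o(k)$. Hence $\Delta_k^{1/k}\to0$, and $x_k$ converges to $x^*$ R-superlinearly.*

*Proof.* Put $c_k=4e^{\Psi_k+\omega_*}$. By (2.1),
$$c_k^{-1}\mathcal B_k\preceq\nabla^2f(x)\preceq c_k\mathcal B_k\qquad\text{for all }x\in\mathcal U.$$
The lower bound, used on $[x_k,x^*]$, together with (4.3) gives
$$\Delta_k\le\delta(x_k,\mathcal B_k/c_k)\le c_k\delta_k.$$

To bound $\delta_0$, let $d$ solve (3.4) at $(x_0,c_0\mathcal B_0)$, and let $\rho\in[0,1]$. As long as $x_0+\rho d\in\mathcal U$, the upper bound and the convexity of the model give
$$F(x_0+\rho d)\le F(x_0)-\rho\,\delta(x_0,c_0\mathcal B_0).$$
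Such a point lies within distance $R$ of $x^*$. By continuity, the whole segment stays in $\mathcal U$. Taking $\rho=1$ and using (4.3), we get $\delta_0\le c_0\Delta_0$.

Lemma 4.2, the AM–GM inequality and (4.2) give
$$\delta_k\le(400\,\Xi_k/k)^k\exp\Big(2\sum_{j<k}\xi_j\Big)\delta_0.$$
Since $\Psi_0+\Psi_k+2\sum_{j<k}\xi_j\le3\Xi_k$, the three estimates combine to (4.4).

Finally, $s_k\to0$ by (4.1). The map $A$ is uniformly continuous on $\mathcal U$, so $\epsilon_k\to0$ and $\Xi_k=o(k)$. ∎

### 4.2 Explicit Superlinear Rate

If $\nabla^2f$ is locally Lipschitz, Lemma 2.1 lets us choose $A$ locally Lipschitz. Then $\omega(\rho)\le M\rho$ for some $M$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $\omega(\rho)\le M\rho$ for all $\rho$. Define $\kappa_0$ by $\log\kappa_0={\rm dist}(A(x_0),H_0^{-1})$, and put*
$$K=1+2(m+1)\log\kappa_0+m^2M^2R^2.$$
*There is an absolute constant $C$ such that*
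$$\Delta_k\le\Big(\frac{CK}k\Big)^k\Delta_0\qquad\text{for all }k\ge1.\tag{4.5}$$
*The stepsize is halved $O(K)$ times in the whole run, and $x_k$ converges to $x^*$ Q-superlinearly.*

*Proof.* By (2.2), $\Psi_0\le K$. Also $mMR\le\sqrt K$ and $\omega_*\le6MR\le3K$. Thus the factor $16e^{2\omega_*}$ in (4.4) is at most $e^{9K}$.

By (4.1) and the Cauchy–Schwarz inequality, $\sum_{j<k}\|s_j\|\le R\sqrt{3k}$. Since $4m+5\le9m$, it follows that
$$\Xi_k\le K+32\sqrt{Kk}.$$
So (4.4) gives $\Delta_k\le4^{-k}\Delta_0$ for all $k\ge k_1:=\lceil C_1K\rceil$, where $C_1$ is a large absolute constant.

For these $k$, (4.1) gives $\|s_k\|\le\sqrt3R\,2^{-k}$. Therefore
$$\sup_k\Xi_k\le K+32\sqrt{Kk_1}+32\sqrt K\le C_2K$$
with $C_2$ absolute. If $k\ge(9+3C_2)K$, then (4.4) yields $\Delta_k\le(400eC_2K/k)^k\Delta_0$. Take $C=\max\{9+3C_2,\,400eC_2\}$. For the remaining $k$, (4.5) holds because $\Delta_k\le\Delta_0$.

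By (4.2), $\sum_k\xi_k\le C_2K$. By Lemma 4.1, iteration $k$ makes $O(\xi_k)$ halvings. This proves the count, and it shows that eventually $\alpha_k=1$.

The sequence $\Psi_k$ is bounded, so $\mathcal B_k$ and $\mathcal B_k^{-1}$ are bounded by (2.1). Also $\theta_k\to0$ by (3.3). After a unit step we have $y_k-\mathcal B_ks_k\in\partial F(x_{k+1})$. Hence
$$\mu\|x_{k+1}-x^*\|\le\|y_k-\mathcal B_ks_k\|=o(\|s_k\|),$$
which implies $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. ∎

The constant $C$ given by this proof is large, and we have not tried to reduce it.

**Corollary 4.1.** *Let $f$ be $C^2$ and strongly convex on $\mathbb R^N$, and let $h$ be proper, closed and convex. Use example (d) with any chordal graph that contains the sparsity pattern of $\nabla^2f$. Then Algorithm 1 converges R-superlinearly from every start. The convergence is Q-superlinear if $\nabla^2f$ is locally Lipschitz.*

*If $f$ is quadratic with bandwidth $b\ge1$ and spectrum in $[\mu,L]$, the graph can be chosen so that $H_k$ has $O(Nb)$ entries and, for $H_0=I/\beta$ with $\beta\in[\mu,L]$,*
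$$\Delta_k\le\Big(\frac{C'N\log(2L/\mu)}k\Big)^k\Delta_0,$$
*where $C'$ is an absolute constant.*

*Proof.* Assumption 4.1 follows from Proposition 2.1.

In the banded case, split the indices into consecutive groups of size $b$, and take the unions of adjacent groups as cliques. Then $m\le2N$ and $\Phi(I)\preceq2I$. Apply Proposition 2.1 to $\nabla^2f-\frac\mu2\Phi(I)$. This gives a constant block diagonal $A$ with $\Phi(A)=\nabla^2f$ and $\frac\mu2I\preceq A\preceq LI$. Theorem 4.2 applies with $M=0$ and $\kappa_0\le2L/\mu$. ∎

### 4.3 Convergence over the Stiefel Manifold

Now let $\mathcal M={\rm St}(n,r)$. Let $f$ be $C^3$ on $\mathbb R^{n\times r}$, possibly nonconvex. Let $h$ be a finite convex polyhedral function, such as a multiple of the $\ell_1$ norm.

Fix $W$ on $\mathbb R^{n\times r}$. We write $\Pi_X$ for the projection onto ${\rm T}_X\mathcal M$, and $\Phi_X$ for the map of Definition 2.1 with $\mathbb E={\rm T}_X\mathcal M$. The potential does not involve $\mathbb E$, so Lemma 3.3 can be summed over changing tangent spaces.

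Let $\mathbf R$ be a retraction with $\|\mathbf R_X(V)-X\|\le M_1\|V\|$ and $\|\mathbf R_X(V)-X-V\|\le M_2\|V\|^2$. By the proof of [28, Lemma 4.2], there is a constant $\beta>0$ such that, for all $X\in\mathcal M$ and $V\in{\rm T}_X\mathcal M$,
$$F(\mathbf R_X(V))\le f(X)+\langle\nabla f(X),V\rangle+\tfrac\beta4\|V\|^2+h(X+V).$$
Following the Euclidean methods of [26], we compare trial points by the envelope
$$\varphi(X)=\min_{U\in{\rm T}_X\mathcal M}\Big\{f(X)+\langle\nabla f(X),U\rangle+\tfrac\beta2\|U\|^2+h(X+U)\Big\}.$$
Its minimizer $U=U(X)$ is the ManPG direction. It satisfies
$$X\Lambda-\nabla f(X)-\beta U\in\partial h(X+U)\quad\text{for some }\Lambda\in\mathbb S^r,\tag{4.6}$$
$$F(\mathbf R_X(U))+\tfrac\beta4\|U\|^2\le\varphi(X)\le F(X).\tag{4.7}$$

**Algorithm 2.** Choose $X_0\in\mathcal M$ and $H_0\in\mathbb S^m_{++}$. For $k=0,1,\dots$:

1. Compute $U_k=U(X_k)$ and a multiplier $\Lambda_k$ in (4.6). Stop if $U_k=0$.
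2. Set $\mathcal B_k=\Phi_{X_k}(H_k^{-1})$. Let $V_k$ minimize $\langle\nabla f(X_k),V\rangle+\frac12\|V\|_{\mathcal B_k}^2+h(X_k+V)$ over ${\rm T}_{X_k}\mathcal M$.
3. Set $s_k=\min\{1,\|U_k\|^{1/2}/\|V_k\|\}\,V_k$ and
$$y_k=\Pi_{X_k}\big(\nabla f(X_k+s_k)-\nabla f(X_k)-s_k\Lambda_k\big).$$
4. If $\langle s_k,y_k\rangle>0$, compute $H_{k+1}$ by (3.2). Otherwise set $H_{k+1}=H_k$.
5. Let $X_{k+1}$ be whichever of $\mathbf R_{X_k}(s_k)$ and $\mathbf R_{X_k}(U_k)$ has the smaller value of $\varphi$.

**Assumption 4.2.** The sequence $\{X_k\}$ has an accumulation point $X^*$ with two properties.

1. Exactly one $\Lambda^*\in\mathbb S^r$ satisfies $X^*\Lambda^*-\nabla f(X^*)\in\partial h(X^*)$.
2. The operator $\mathcal LV=\nabla^2f(X^*)[V]-V\Lambda^*$ satisfies $\Pi_{X^*}\mathcal L=\Phi_{X^*}(A)$ on ${\rm T}_{X^*}\mathcal M$, for some $A\in\mathbb S^m_{++}$.

**Lemma 4.3.** *Suppose Assumption 4.2 holds. Let $X\in\mathcal M$, $V,w\in{\rm T}_X\mathcal M$ and $\Lambda\in\mathbb S^r$ satisfy $X\Lambda-\nabla f(X)-w\in\partial h(X+V)$. Then, as $\varrho:=\|X-X^*\|+\|V\|+\|w\|\to0$,*
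$$\|\Lambda-\Lambda^*\|=O(\varrho),\qquad\|X+V-X^*\|=O\big(\|w-\Phi_X(A)V\|+\varrho^{3/2}\big).$$

*Proof.* For small $\varrho$, the set $\partial h(X+V)$ is contained in the polytope $\partial h(X^*)$. So $\Lambda$ is bounded, and $X^*\Lambda-\nabla f(X^*)$ is within $O(\varrho)$ of this polytope. By Hoffman's bound [12], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation. Here the solution set is $\{\Lambda^*\}$, so $\Lambda-\Lambda^*=O(\varrho)$.

Put $G=X-X^*$ and $E=G+V$. The constraint at $X$ and at $X^*$ gives $X^TG+G^TX=G^TG$. Hence
$$E-\Pi_XE=G-\Pi_XG=\tfrac12XG^TG=O(\varrho^2).\tag{4.8}$$
Monotonicity of $\partial h$ between $X+V$ and $X^*$, together with Taylor's theorem, gives
$$\langle\mathcal LG+w,E\rangle\le\langle X(\Lambda-\Lambda^*),E\rangle+O(\varrho^3).$$
The matrix $X(\Lambda-\Lambda^*)$ is normal at $X$, so the right side is $O(\varrho^3)$ by (4.8).

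On ${\rm T}_X\mathcal M$ we have $\Pi_X\mathcal L=\Phi_X(A)+O(\varrho)$. Substituting $G=E-V$ and writing $E'=\Pi_XE$, we obtain
$$\langle\Phi_X(A)E',E'\rangle\le\langle\Phi_X(A)V-w,E'\rangle+O(\varrho^3).$$
The operators $\Phi_X(A)$ are uniformly positive definite, so the second estimate follows. ∎

**Theorem 4.3.** *Every accumulation point of Algorithm 2 is a stationary point of (1.1). If Assumption 4.2 holds, then $X_k$ converges to $X^*$ Q-superlinearly.*

*Proof.* We divide the proof into three parts. Write $\varphi_k=\varphi(X_k)$.

*Part 1: global convergence.* By (4.7) and step 5,
$$\varphi_{k+1}\le\varphi_k-\tfrac\beta4\|U_k\|^2.$$
Since $\varphi\ge\min_{\mathcal M}F$, we get $U_k\to0$. The multipliers $\Lambda_k$ are bounded, so passing to the limit in (4.6) proves stationarity.

*Part 2: linear convergence.* The directions $U(X)$ are bounded. As $X\to X^*$, every limit of them satisfies (4.6) at $X^*$, so $U(X)\to0$. Lemma 4.3 with $V=U$ and $w=\beta U$ now gives
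$$\|X-X^*\|=O(\|U(X)\|).\tag{4.9}$$
Thus $X^*$ is an isolated stationary point, and so an isolated accumulation point. Moreover,
$$\|X_{k+1}-X_k\|\le M_1\max\{\|U_k\|,\|U_k\|^{1/2}\}\to0.$$
A sequence whose steps tend to zero converges to any isolated accumulation point [18, Lemma 4.10]. Hence $X_k\to X^*$, and $\varphi_k$ decreases to $F(X^*)$ by (4.7).

Insert $U=\Pi_X(X^*-X)$ into the definition of $\varphi$ and use (4.8). This gives
$$\varphi(X)\le F(X^*)+O(\|X-X^*\|^2).\tag{4.10}$$
By (4.9) and (4.10), there are constants $c,c'$ such that, for large $k$,
$$\tfrac\beta4\|U_k\|^2\le\varphi_k-\varphi_{k+1}\le\varphi_k-F(X^*)\le c\|X_k-X^*\|^2\le c'\|U_k\|^2.\tag{4.11}$$
All terms in (4.11) are therefore comparable, and they tend to zero geometrically.

*Part 3: superlinear convergence.* By Lemma 4.3, $\Lambda_k-\Lambda^*=O(\|U_k\|)$. Since $\|s_k\|\le\|U_k\|^{1/2}$, Taylor's theorem gives
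$$y_k=\Phi_{X_k}(A)s_k+O(\|U_k\|^{1/2}\|s_k\|).$$
Thus Lemma 3.3 applies for all large $k$, with summable errors $\eta_k$. It follows that $\Psi(A,H_k)$ is bounded and $\sum_kD_k<\infty$. By (2.1), $\mathcal B_k$ and $\mathcal B_k^{-1}$ are bounded. By (3.3), $\theta_k\to0$. As $s_k$ is parallel to $V_k$, we conclude that
$$\|\mathcal B_kV_k-\Phi_{X_k}(A)V_k\|=o(\|V_k\|).$$

Monotonicity of $\partial h$, applied to the two subproblems at $X_k$, gives
$$\langle\mathcal B_kV_k-\beta U_k,\,V_k-U_k\rangle\le0.$$
Hence $V_k=O(\|U_k\|)$, and eventually $s_k=V_k$. Lemma 4.3 with $w=\mathcal B_kV_k$, together with the second retraction bound, yields
$$\|\mathbf R_{X_k}(s_k)-X^*\|=o(\|X_k-X^*\|).$$
By step 5 and (4.10), $\varphi_{k+1}-F(X^*)=o(\|X_k-X^*\|^2)$. The claim now follows from (4.11) at index $k+1$. ∎

**Remark 4.1.** Consider the Procrustes objective $f(X)=\frac12\|PX-Y\|^2$ with an $\ell_1$ penalty. The multiplier is unique if $X^*$ has $r$ linearly independent rows without zero entries. Here $\mathcal LV=P^TPV-V\Lambda^*$, so the second condition of Assumption 4.2 holds for example (c) whenever
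$$\lambda_{\max}(\Lambda^*)<\lambda_{\min}(P^TP).$$
This is the case if $P$ has full column rank and the residual and the penalty are small. The metric then has $n^2+r^2$ entries.

Like the local assumption of [28], Assumption 4.2 requires positive curvature on the whole tangent space. It does not cover sparse PCA with $r\ge2$, where $\mathcal L$ is negative along plane rotations of the columns.

## 5 Comparison with Dense BFGS

Compression can save iterations as well as memory. Conjugate gradients, and BFGS and L-BFGS with scalar initial matrices and any stepsizes, all satisfy
$$X_{k+1}\in X_0+{\rm span}\{\nabla f(X_0),\dots,\nabla f(X_k)\}.\tag{5.1}$$

**Theorem 5.1.** *Let $n=2^{J+2}$ with $J\ge1$, and let $h=0$. There are a strongly convex quadratic $f$ on $\mathbb R^{n\times n}$ and a point $X_0$ with the following properties.*

1. *Every method satisfying (5.1) has $\Delta_k\ge\Delta_0/4$ for all $k\le n^2/128$.*
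2. *Algorithm 1 with example (c) and $H_0=I$ has $\Delta_k\le(C''n\log n/k)^k\Delta_0$ for all $k\ge1$, where $C''$ is an absolute constant.*

*Proof.* For $0\le i\le J$, let
$$\mathcal S_i=\{j\,4^{-i-J}:1\le j\le4^{J-i}\}.$$
Let $\mathcal S$ be the union of all the sets $\mathcal S_i$ and $2-\mathcal S_i$. An arithmetic progression $\{a+jb:0\le j<l^2\}$ is the sumset of $\{a/2+jb:0\le j<l\}$ and $\{a/2+jlb:0\le j<l\}$. Since $2\sum_i2^{J-i}<n$, there are $A_1,A_2\in\mathbb S^n_{++}$, with eigenvalues in $[16^{-J}/2,\,2]$, such that the spectrum of
$$\mathcal HX=A_1X+XA_2$$
contains $\mathcal S$. Let $f(X)=\frac12\langle X,\mathcal HX\rangle$. The second claim is Theorem 4.2 with $m=2n$, $M=0$ and $\kappa_0\le2\cdot16^J$.

For every $\lambda\in[0,1]$ there is $\lambda'\in\mathcal S\cap(0,1]$ with $|\sqrt{\lambda'}-\sqrt\lambda|\le2\cdot4^{-J}$. If $\lambda\le16^{-J}$, take $\lambda'=16^{-J}$. If $16^{-i-1}<\lambda\le16^{-i}$ with $i<J$, take the least point of $\mathcal S_i$ that is at least $\lambda$.

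Write $\lambda=1-\cos\phi$. On $[0,\pi/2]$ the derivative of $\sqrt\lambda$ with respect to $\phi$ is at least $\frac12$. By symmetry, every $\phi\in[0,\pi]$ is therefore within $4^{1-J}$ of an angle that corresponds to a point of $\mathcal S$.

Let $p$ be a polynomial with $p(0)=1$ and degree at most $4^J/8=n^2/128$. Put $T(\phi)=p(1-\cos\phi)$. Bernstein's inequality $\|T'\|_\infty\le(\deg p)\|T\|_\infty$ gives
$$\max_{\lambda\in\mathcal S}|p(\lambda)|\ge\tfrac12\|T\|_\infty\ge\tfrac12.$$
The sum $\sum_{\lambda\in\mathcal S}w_\lambda p(\lambda)^2$ is convex in $p$ and linear in $w$. By the minimax theorem, there is one probability vector $w$ for which it is at least $\frac14$ for all such $p$.

Choose $X_0=\sum_{\lambda\in\mathcal S}\sqrt{2w_\lambda/\lambda}\,E_\lambda$, where $E_\lambda$ is a unit eigenvector of $\mathcal H$ for $\lambda$. Then $\Delta_0=1$. Under (5.1) we have $X_k=p(\mathcal H)X_0$ with $\deg p\le k$ and $p(0)=1$. Thus, for $k\le n^2/128$,
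$$\Delta_k=\sum_{\lambda\in\mathcal S} w_\lambda p(\lambda)^2\ge\tfrac14.\qquad∎$$

## 6 Conclusion and Future Work

Metrics of the kind used in ManPQN can be learned from projected gradient differences. The update (3.2) keeps the stored matrix positive definite and decreases a potential that changes little when the Hessian moves. These two facts give global superlinear convergence for sparse Hessians, Kronecker sums and all other compressed metrics, with an explicit rate governed by the order of the stored matrix.

Several questions remain. Theorem 4.1 requires the Hessian to have the chosen form everywhere. We do not know whether Algorithm 1 converges without this, or whether the factor $2/(1+u)$ can be dropped. Over the Stiefel manifold we rely on a ManPG safeguard and on positive curvature in all tangent directions, and it would be useful to assume this only on the active manifold. Finally, our results are theoretical, and the practical efficiency of the update has not been tested.
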